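# Price of Anarchy under a Limited Number of Tariffs for Non-atomic Congestion Games with Stochastic Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many different tariffs are needed to make selfish routing nearly optimal when routes are chosen before demands are realized. The origin-destination pairs are divided into $k$ classes, each with its own flow-dependent link tolls, and the worst equilibrium is compared with the system optimum. For polynomial costs of degree $m$ with nonnegative coefficients, we treat three settings. (a) For independent nonnegative demands with one distribution up to scale, we find the exact worst-case ratio over all congestion games. The value is also exact for networks if $k=1$, if $m\le2$, or if each link is open to at most two pairs. (b) For independent demands with different distributions, all nonnegative or all normal, the ratio is $1+O((\log k)^{m-1}/k)$, which is optimal up to the logarithmic factor. The constant depends only on $m$ and the largest normalized $(m+1)$-th moment. (c) For correlated nonnegative demands, the worst-case ratio equals that moment for every $k$.

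## 1. Introduction

In a non-atomic congestion game, the price of anarchy (PoA) compares the total cost of a user equilibrium with that of a system optimum (Koutsoupias and Papadimitriou, 1999; Roughgarden and Tardos, 2002). With deterministic demands and polynomial costs, this loss can be removed completely. One table of link tolls, the same for all travelers, induces the optimum (Beckmann et al., 1956).

Wang et al. (2013) introduced a model in which the travelers of each origin-destination (O-D) pair fix their route choice probabilities before the demands are realized, and they bounded its PoA without tolls. In their model the expected total cost of a link depends on who uses it. A given mean flow is cheaper when it is drawn from many independent O-D pairs, because their fluctuations partly cancel. The optimum therefore mixes the pairs. A common toll controls how much traffic uses a link, but cannot control this mixture. A separate tariff for every pair can do so, but a city has very many pairs. This raises our question: how close to the optimum can one get with only $k$ tariffs?

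Earlier work on tolls under uncertain demand does not meet this issue. Sumalee and Xu (2011) derived first-best tolls for independent path flows with a fixed variance-to-mean ratio, so that the mean of a link flow determines its variance. Colini-Baldeschi et al. (2018) studied tolls that are optimal at all demand levels, with the equilibrium adapting to the demand. Correa et al. (2019) recovered the deterministic PoA bounds, without tolls, under a different and Bayesian notion of equilibrium.

A second line of work concerns differentiated tolls. Dafermos (1973) priced user classes separately, and Zangui et al. (2013) studied prices that depend on travel characteristics such as the origin and destination. Closest to our question, Lazar and Pedarsani (2021) bounded the inefficiency of anonymous tolls when vehicle types congest roads differently, and restored the optimum with one tariff per type for affine costs. In our setting, anonymous tolls fail even when all O-D pairs are statistically identical. To our knowledge, the trade-off between efficiency and the number of tariffs under stochastic demands has not been studied.

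In this paper we study that trade-off for polynomial costs with nonnegative coefficients, allowing tolls to depend on flows. For example, consider networks with affine costs, independent demands with a common coefficient of variation $\theta$, and at most $n$ O-D pairs per link. The worst-case PoA under the best $k$ tariffs is exactly
$$1+\frac{(n-1)\theta^2}{k\,(n+\theta^2)}.$$
Thus, if $\theta>0$, no fixed number of tariffs always restores the optimum, even when $n=2$. On the other hand, $\lceil\theta^2/\varepsilon\rceil$ tariffs, handed out at random, give a PoA of at most $1+\varepsilon$ in every network. Up to a logarithmic factor, the rate $1/k$ persists for higher degrees and for independent nonnegative or normal demands with different distributions. Independence is essential: with correlated demands, even polynomially many tariffs can be almost no better than one.

Section 2 sets up the model and describes what $k$ tariffs can and cannot control. Section 3 treats the three demand settings. Section 4 discusses the results and their relation to the untolled bounds, and Section 5 concludes.

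## 2. Model with stochastic demands and tariffs

### 2.1. The route choice model

We follow Wang et al. (2013). A game has a finite set $E$ of links and a finite set $I$ of commodities. Commodity $i$ has a nonempty family $P_i$ of subsets of $E$, called paths. In a *network game*, $P_i$ consists of all paths joining an O-D pair in a directed graph. The link costs are
$$c_e(u)=\sum_{j=0}^m b_{ej}u^j,\qquad b_{ej}\ge0,\quad m\ge1.$$
The demand of commodity $i$ is $D_i=d_iX_i$, where $d_i>0$, $\mathbb E[X_i]=1$, and $X_i$ has a finite $(m+1)$-th moment. We write $[k]=\{1,\dots,k\}$ and use the following notation.

- $\theta_i$: the coefficient of variation of $D_i$, with $\underline\theta=\min_i\theta_i$;
- $\theta_i^{(l)}$: the normalized moment $\mathbb E[X_i^l]$;
- $B$: the largest normalized moment of order $m+1$, i.e., $B=\max_i\theta_i^{(m+1)}$;
- $n$: an upper bound on the number of commodities whose paths contain any one link;
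- $\Omega$: the set of vectors $\mathbf p$ that give a probability distribution $p^i$ on each $P_i$.

A vector $\mathbf p\in\Omega$ determines the *flow* $x$ with $x_e^i=d_i\sum_{P\in P_i:\,e\in P}p^i_P$. The flows form a polytope. The random load of link $e$ is $V_e=\sum_i x_e^iX_i$, and its mean is $v_e=\sum_i x_e^i$. The expected total cost is
$$T(x)=\sum_e\mathbb E[V_ec_e(V_e)]=\sum_{e,j}b_{ej}F_{j+1}(x_e),\qquad F_r(z)=\mathbb E\Big[\Big(\sum_i z_iX_i\Big)^r\Big].\tag{1}$$
A *system optimum* is a flow that minimizes $T$. We assume that its cost $T^*$ is positive.

### 2.2. Equilibrium under $k$ tariffs

**Definition 1.** A *$k$-tariff scheme* consists of an assignment $\pi:I\to[k]$ of commodities to classes, together with continuous functions $\tau_e^a:\Omega\to\mathbb R$. Here $\tau_e^a(\mathbf p)$ is the expected toll of a class-$a$ traveler on link $e$. A vector $\mathbf p$ is an *equilibrium* if every path used by a commodity $i$ minimizes
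$$\sum_{e\in P}\Big(\mathbb E[c_e(V_e)]+\tau_e^{\pi(i)}(\mathbf p)\Big)$$
over $P\in P_i$.

Tolls are transfers and do not count in $T$. The case $k=1$ is that of anonymous tolls. The definition allows subsidies and dependence on the whole traffic pattern, which strengthens our lower bounds. Our upper bounds use only nonnegative tolls that depend on the mean flow of one class on one link.

A vector $\mathbf p$ with flow $x$ is an equilibrium if and only if
$$\sum_{e,i}\Big(\mathbb E[c_e(V_e)]+\tau_e^{\pi(i)}(\mathbf p)\Big)(y_e^i-x_e^i)\ge0\quad\text{for every flow }y.\tag{2}$$
A variational inequality with a continuous map on a compact convex set has a solution (Hartman and Stampacchia, 1966), so equilibria exist.

Given $\pi$, define the *class loads* $s_e^a(x)=\sum_{i:\pi(i)=a}x_e^i$. We write $x\preceq_\pi y$ if $s_e^a(x)\le s_e^a(y)$ for all $e$ and $a$. The first lemma shows that tariffs can cap the class loads. It is a penalty version of the familiar use of tolls to enforce capacities (e.g., Fleischer et al., 2004).

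**Lemma 1.** *For every flow $y$, assignment $\pi$ and $\varepsilon>0$, there is a scheme with assignment $\pi$ whose equilibria all cost at most $\varepsilon+\max\{T(x):x\preceq_\pi y\}$.*

*Proof.* At flow $x$, charge $\tau_e^a=\lambda\,(s_e^a(x)-s_e^a(y))_+$. By (2), every equilibrium satisfies
$$\lambda\sum_{e,a}\big(s_e^a(x)-s_e^a(y)\big)_+^2\le\sum_{e,i}\mathbb E[c_e(V_e)]\,(y_e^i-x_e^i).$$
The right side is bounded independently of $\lambda$. Hence every limit point $x$ of equilibrium flows as $\lambda\to\infty$ satisfies $x\preceq_\pi y$. Compactness and the continuity of $T$ complete the proof. ∎

The second lemma shows that tariffs cannot control how a class load is composed. Given $\pi$ and real weights $w=(w_e^i)$, call a flow $x$ *$w$-minimal* if it minimizes $\sum_{e,i}w_e^ix_e^i$ among the flows with the same class loads.

**Lemma 2.** *If every $w$-minimal flow costs at least $t$, then every scheme with assignment $\pi$ has an equilibrium of cost at least $t$.*

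*Proof.* For $\eta>0$, add $\eta w_e^i$ to the cost that commodity $i$ perceives on link $e$. The perturbed version of (2) has a solution, with flow $x$ say. For a flow $y$ with the same class loads as $x$, the travel costs and tolls cancel, leaving $\eta\sum w_e^i(y_e^i-x_e^i)\ge0$. So $x$ is $w$-minimal and $T(x)\ge t$. Any limit point of these solutions as $\eta\to0$ satisfies (2) and costs at least $t$. ∎

## 3. Price of anarchy

The PoA of a game under the best $k$ tariffs is
$$\mathrm{PoA}_k=\inf_{k\text{-tariff schemes}}\ \max_{\text{equilibrium flows }x}\ \frac{T(x)}{T^*}.$$
The scheme may be tailored to the game. To estimate this ratio we use the joint moments $M(i_1,\dots,i_l)=\mathbb E[X_{i_1}\cdots X_{i_l}]$, in terms of which
$$F_r(z)=\sum_{i_1,\dots,i_r}z_{i_1}\cdots z_{i_r}\,M(i_1,\dots,i_r).\tag{3}$$

**Lemma 3.** *Suppose that the demands are independent, and either all nonnegative or all normal. Then each sequence $\theta_i^{(0)},\dots,\theta_i^{(m+1)}$ is convex and nondecreasing, and*
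$$1\le M(i_1,\dots,i_l)\le\max_t\theta_{i_t}^{(l)}\le B\qquad(1\le l\le m+1).$$

*Proof.* We have $\theta_i^{(0)}=\theta_i^{(1)}=1$. In the nonnegative case, the second differences are $\mathbb E[X_i^l(X_i-1)^2]\ge0$. In the normal case, the first differences are $\theta_i^{(l+1)}-\theta_i^{(l)}=l\,\theta_i^2\,\theta_i^{(l-1)}$, which are nonnegative and nondecreasing by induction. This proves the first claim, and independence then gives $M\ge1$.

In the nonnegative case, the upper bound is Hölder's inequality. In the normal case, $M$ is a sum over the partial matchings of $[l]$, each contributing the product of the covariances of its pairs. These covariances lie in $[0,\max_t\theta_{i_t}^2]$, and raising them all to the maximum gives $\max_t\theta_{i_t}^{(l)}$. ∎

**Proposition 4.** *Under the assumptions of Lemma 3, and also for nonnegative demands with any joint distribution, $\mathrm{PoA}_k\le\mathrm{PoA}_1\le B$.*

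*Proof.* For $z\ge0$ and $1\le r\le m+1$,
$$\Big(\sum_i z_i\Big)^r\le F_r(z)\le B\Big(\sum_i z_i\Big)^r.\tag{4}$$
This follows from (3) and Lemma 3 in the first case, and from Jensen's inequality in the second. With a single class, $x\preceq_\pi y$ therefore implies $T(x)\le B\,T(y)$. Apply Lemma 1 with $y$ a system optimum. ∎

### 3.1. Independent demands with a common distribution

In this subsection the $X_i$ are independent copies of a nonnegative variable $X$ with mean one and moments $\theta^{(l)}$. The means $d_i$ are arbitrary. Let $Z_1,Z_2,\dots$ be further independent copies, and let $\bar Z_n$ be the average of the first $n$.

For nonzero $y\in\mathbb R_+^n$ and a map $\sigma:[n]\to[k]$, put
$$\Psi(\sigma)=\mathbb E\Big[\Big(\sum_t y_tZ_{\sigma(t)}\Big)^r\Big],\qquad \Psi_0=\mathbb E\Big[\Big(\sum_t y_tZ_t\Big)^r\Big].$$
Thus $\Psi(\sigma)$ treats the members of each class as if their demands moved together. Let $\bar\Psi$ be its average over all maps $\sigma$, and define
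$$\Lambda_r(y)=\frac{\bar\Psi}{\Psi_0},\qquad \Lambda=\max_{1\le r\le m+1}\ \max_{y}\ \Lambda_r(y).\tag{5}$$
The maximum exists because $\Lambda_r$ is continuous and scale invariant. Note that $\Lambda_1=1\le\Lambda_2$.

**Proposition 5.** *Every such game satisfies $\mathrm{PoA}_k\le\Lambda$.*

*Proof.* Let $y$ be a system optimum and let $x\preceq_\pi y$. Suppose that $l_a$ of the indices $i_1,\dots,i_r$ lie in class $a$. Independence and Lemma 3 give $M(i_1,\dots,i_r)\le\prod_a\theta^{(l_a)}$. Hence, by (3),
$$F_r(x_e)\le\mathbb E\Big[\Big(\sum_a s_e^a(x)Z_a\Big)^r\Big]\le\mathbb E\Big[\Big(\sum_i y_e^iZ_{\pi(i)}\Big)^r\Big].$$
The vector $y_e$ has at most $n$ nonzero entries. So for a uniformly random $\pi$, the right side has average at most $\Lambda F_r(y_e)$. By (1), some $\pi$ satisfies $\max\{T(x):x\preceq_\pi y\}\le\Lambda T^*$, and Lemma 1 applies. ∎

We now show that a random assignment cannot be improved on in the worst case. Fix $2\le r\le m+1$ and positive integers $y_1,\dots,y_\nu$ with $\nu\le n$, the other entries of $y$ being zero. Then $0\le\Psi(\sigma)\le\Psi_1:=B(\sum_t y_t)^r$.

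A *bundle* is a set of $N\ge\max_t y_t$ links, each with cost $u^{r-1}$, that is open to $\nu$ commodities of mean demand one. Each path of the $t$-th commodity contains exactly $y_t$ links of the bundle, chosen freely and regardless of the rest of the path. The feasible vectors of this commodity on the bundle are therefore the $x^t\in[0,1]^N$ with sum $y_t$. Spreading all commodities evenly over the bundle costs $N^{1-r}\Psi_0$.

Number the links of a bundle $1,\dots,N$, and give them the weights $w_e^t=te$. Links outside bundles have weight zero.

**Lemma 6.** *Suppose that the $t$-th commodity of a bundle is in class $\sigma(t)$, and put $C=\binom\nu2+\sum_t y_t$. In every $w$-minimal flow, the bundle costs at least $(N+CB)^{1-r}\,\Psi(\sigma)$.*

*Proof.* Two classmates $t\ne t'$ cannot both have flows in $(0,1)$ on each of two links $e\ne e'$. Otherwise they could exchange a small amount $\varepsilon$ in either direction. This would preserve the class loads and change the total weight by $\pm\varepsilon(t-t')(e-e')\ne0$.

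In addition, at most $\sum_t y_t$ links carry flow exactly one from some commodity. So on all but at most $C$ exceptional links, each class is represented by at most one commodity.

Put $Y_e=\sum_a s_e^a(x)Z_a$, so that $\sum_eY_e=\sum_t y_tZ_{\sigma(t)}$. On a non-exceptional link, $Y_e$ and $V_e$ have the same distribution. On an exceptional link, $\mathbb E[Y_e^r]\le Bv_e^r\le B\,\mathbb E[V_e^r]$. The inequalities of Minkowski and Hölder give
$$\Psi(\sigma)\le\Big(\sum_e\|Y_e\|_r\Big)^r\le\big(N+CB^{1/(r-1)}\big)^{r-1}\sum_e\mathbb E[V_e^r].$$
Since $B^{1/(r-1)}\le B$, the lemma follows. ∎

**Lemma 7.** *Assign $J\ge\nu$ commodities to $k$ classes in any way. Draw an ordered $\nu$-tuple of distinct commodities uniformly at random, and let $\sigma$ list their classes. Then $\mathbb E[\Psi(\sigma)]\ge\bar\Psi-\binom\nu2\Psi_1/J$.*

*Proof.* Sampling with replacement produces a repetition with probability at most $\binom\nu2/J$. It therefore suffices to consider independent $\sigma(t)$ with a common distribution $q$, and to show that $\mathbb E[\Psi(\sigma)]$ is least when $q$ is uniform.

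By the multinomial theorem, this expectation is a nonnegative combination of terms
$$\mathbb E\prod_t\Big(\sum_a q_aZ_a^{l_t}\Big).$$
Write $q_1=\bar q+\delta$ and $q_2=\bar q-\delta$. The $t$-th factor is $\alpha_t+\delta\beta_t$, where $\alpha_t\ge0$ is symmetric in $Z_1,Z_2$ and $\beta_t=Z_1^{l_t}-Z_2^{l_t}$.

The coefficients of odd powers of $\delta$ have expectation zero, by exchanging $Z_1$ and $Z_2$. The coefficients of even powers are nonnegative, because no two of the $\beta_t$ have opposite signs. Hence averaging two coordinates of $q$ never increases the expectation. A minimizer with the least value of $\sum_a q_a^2$ must then be uniform. ∎

**Example 1 (general games).** Take $J$ commodities and one bundle for every ordered $\nu$-tuple of distinct commodities. A path of a commodity consists of one choice in each of its bundles. By Lemmas 2, 6 and 7,
$$\mathrm{PoA}_k\ge\Big(\frac N{N+CB}\Big)^{r-1}\,\frac{\bar\Psi-\binom\nu2\Psi_1/J}{\Psi_0}.\tag{6}$$
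The right side tends to $\Lambda_r(y)$ as $N,J\to\infty$.

In a network, commodities that meet must be prevented from continuing along each other's routes. We use a layered lattice with unique paths, in the spirit of Hesse (2003).

**Example 2 (network games).** Let $y_1=\dots=y_\nu=1$, so that a bundle can be built from $N$ parallel links. Fix $J\ge\nu$, $\varepsilon>0$ and an integer $H>J\ln k/(2\varepsilon^2)$. Put $Q=H+2$, and let $\mathbf e_1,\dots,\mathbf e_J$ be the unit vectors of $\mathbb Z_Q^J$.

The commodities are the pairs $(z,j)\in\mathbb Z_Q^J\times[J]$. The *stations* are the pairs in $[H]\times\mathbb Z_Q^J$, consisting of a layer and a position. Commodity $(z,j)$ visits the stations $(h,z+h\mathbf e_j)$ for $h\in[H]$, so every station has exactly $J$ visitors.

At each station, select $\nu$ visitors to share a bundle, and give each other visitor a private node. Commodity $(z,j)$ has a private origin at position $z$ and a private destination at position $z+(H+1)\mathbf e_j$. It also has $H+1$ directed connectors of zero cost, which join its origin, its $H$ bundles or nodes, and its destination in order. Each of these connectors advances the position by $\mathbf e_j$.

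Any path between the origin and destination of $(z,j)$ contains $H+1<Q$ connectors, with total advance $(H+1)\mathbf e_j$. All of them must therefore have direction $j$, and so they are the connectors of $(z,j)$ itself. Thus each commodity simply chooses one link in each of its own bundles, and each link is open to at most $\nu$ commodities.

Now make the selections uniformly and independently at the $HQ^J$ stations. For a fixed assignment $\pi$, consider the average of $\Psi(\sigma)$ over all bundles. By Lemma 7 and Hoeffding's (1963) inequality, it falls below
$$\bar\Psi-\tbinom\nu2\Psi_1/J-\varepsilon\Psi_1$$
with probability at most $\exp(-2\varepsilon^2HQ^J)$. There are $k^{JQ^J}$ assignments, so by the choice of $H$ some selection avoids this event for all of them.

For that network, (6) holds with a further $\varepsilon\Psi_1$ subtracted from $\bar\Psi$. Hence network games come arbitrarily close to $\Lambda_r(y)$ whenever the nonzero entries of $y$ are equal.

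We can now state the first main result.

**Theorem 8.** *Fix $k$, $m$, $n$ and a nonnegative $X$ with mean one and a finite $(m+1)$-th moment. Over all games whose normalized demands are independent copies of $X$, the supremum of $\mathrm{PoA}_k$ equals $\Lambda$. The supremum over network games also equals $\Lambda$ if $k=1$, $n=2$ or $m\le2$. Moreover,*
$$\Lambda=\frac{\theta^{(m+1)}}{\mathbb E[\bar Z_n^{\,m+1}]}\qquad\text{if }k=1,\tag{7}$$
$$\Lambda=1+\frac1k\left(\frac{\theta^{(m+1)}}{\mathbb E[\bar Z_2^{\,m+1}]}-1\right)\qquad\text{if }n=2,\tag{8}$$
$$\Lambda=1+\frac{(n-1)\theta^2}{k\,(n+\theta^2)}\qquad\text{if }m=1,\text{ where }\theta^2=\operatorname{Var}X.\tag{9}$$

*Proof.* The directions of positive integer vectors are dense in $\mathbb R^n_+$, so Proposition 5 and Example 1 prove the first claim. For the second, Example 2 shows that it suffices to find a maximizer of $\Lambda_r$ whose nonzero entries are equal. Normalize $\sum_t y_t=1$.

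*Case $k=1$.* Here $\bar\Psi=\theta^{(r)}$. The function $\Psi_0$ is convex and symmetric in $y$, so it is least at the uniform vector. By the Cauchy–Schwarz inequality, $\theta^{(l+1)}/\theta^{(l)}$ is nondecreasing in $l$. Expanding $\bar Z_n^{\,r}$ in powers of $Z_1$ therefore gives
$$\mathbb E[\bar Z_n^{\,r+1}]=\mathbb E[Z_1\bar Z_n^{\,r}]\le\frac{\theta^{(r+1)}}{\theta^{(r)}}\,\mathbb E[\bar Z_n^{\,r}].$$
So $r=m+1$ is the best choice, which proves (7).

*Case $n=2$.* Here $\Lambda_r(y)=1+(\theta^{(r)}/\Psi_0-1)/k$. The previous case shows that the uniform vector is a maximizer and gives (8).

*Case $m\le2$.* Let $\lambda=\max_y\Lambda_r(y)$, and take a maximizer with the fewest nonzero entries. The polynomial $\bar\Psi-\lambda\Psi_0$ is symmetric, has degree at most three, and is nonpositive on $\mathbb R_+^n$. When $y_1+y_2$ and the other entries are held fixed, it is an affine function of $y_1y_2$.

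Suppose that $y_1$ and $y_2$ are positive and different. Then this affine function has an interior maximum, so it is constant. We could then merge $y_1$ into $y_2$ and obtain a maximizer with fewer nonzero entries, a contradiction. By symmetry, all nonzero entries are equal.

Finally, with $S=\sum_t y_t^2\ge1/n$, we have
$$\Lambda_2(y)=1+\frac{\theta^2(1-S)}{k(1+\theta^2S)}.$$
This is largest at $S=1/n$, which proves (9). ∎

**Remark.** With affine costs and independent demands, both $T$ and (2) depend only on means and variances. Every coefficient of variation is attained by a nonnegative variable. So (9) is exact for any independent demands with a common coefficient of variation $\theta$, including normal ones.

### 3.2. Independent demands with different distributions

We now assume only the hypotheses of Lemma 3. Proposition 5 does not extend directly. A steady commodity may fill a link in the optimum and be displaced by a volatile classmate in equilibrium, and this loss on the link does not shrink as $k$ grows. We use the first-order optimality condition to show that such displacements have a small total cost.

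Put $\Delta_{il}=\theta_i^{(l)}-1$ and $\Delta=B-1$. By Proposition 4, we may assume that $\Delta>0$. In the next two lemmas, $x,y\in\mathbb R_+^I$ describe a single link.

**Lemma 9.** *Let $\sum_i y_i=1$, $W=\sum_i y_iX_i$ and $g_i=r\operatorname{Cov}(X_i,W^{r-1})$. For $2\le l\le r\le m+1$,*
$$\Delta_{il}\,y_i^{\,l-1}\le g_i\le r^2B\,\Delta_{i,m+1}\,y_i.$$

*Proof.* Draw $r-1$ indices independently from the distribution $y$, and let $\xi$ of them equal $i$. Expanding as in (3) gives
$$g_i=r\,\mathbb E\big[(\theta_i^{(\xi+1)}-\theta_i^{(\xi)})\,M'\big],$$
where $M'\in[1,B]$ is the joint moment of the other drawn indices.

The difference in parentheses lies in $[0,\Delta_{i,m+1}]$ and vanishes when $\xi=0$. By the convexity in Lemma 3, it is at least $\Delta_{il}/(l-1)$ when $\xi\ge l-1$. The result follows from $\Pr(\xi\ge1)\le ry_i$ and $\Pr(\xi\ge l-1)\ge y_i^{\,l-1}$. ∎

Let $K\ge1$ be a power of two. For $2\le l\le m+1$, round $\Delta_{il}$ up to the nearest element $\bar\Delta_{il}$ of $\{\Delta,\Delta/2,\dots,\Delta/K\}$. Then
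$$\Delta_{il}\le\bar\Delta_{il}\le2\Delta_{il}+\Delta/K.\tag{10}$$
We call $(\bar\Delta_{i2},\dots,\bar\Delta_{i,m+1})$ the *type* of commodity $i$. Put $\kappa=(m+1)2^m$.

**Lemma 10.** *Suppose that classmates always have the same type, and that each class sum of $x$ is at most that of $y$. Let $v=\sum_i y_i>0$, and let $s_i$ be the sum of $y$ over the class of $i$. For $1\le r\le m+1$,*
$$F_r(x)-F_r(y)+2\kappa B\,\nabla F_r(y)\cdot(x-y)\le\kappa B\,v^r\left(\frac\Delta K+3r^2B\sum_i\bar\Delta_{i,m+1}\frac{y_i(s_i-y_i)}{v^2}\right).$$

*Proof.* By homogeneity we may take $v=1$. The left side is nondecreasing in $x$ and the right side does not involve $x$, so we may also assume that $x$ and $y$ have equal class sums. For $r=1$ the left side is then zero. For $r\ge2$, we have $\partial_iF_r(y)=r\,\mathbb E[W^{r-1}]+g_i$, and hence
$$\nabla F_r(y)\cdot(x-y)=\sum_i g_i(x_i-y_i).\tag{11}$$

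Draw $r$ classes independently, with the class sums as probabilities. Within the $t$-th class drawn, choose $i_t$ proportionally to $y$ and, independently, $i'_t$ proportionally to $x$. By (3),
$$F_r(x)-F_r(y)=\mathbb E\big[M(i'_1,\dots,i'_r)-M(i_1,\dots,i_r)\big].$$

By independence, $M$ is a product with one factor for each class. Replace the $i_t$ by the $i'_t$ one class at a time. Consider a class $A$ with sum $s>0$ that is drawn $l$ times. If $l\le1$, its factor equals one before and after. If $l\ge2$, Lemma 3 shows that its factor stays in $[1,1+\bar\Delta_{il}]$, where $i$ is any member of $A$. The product of the other factors is at most $B$, so $M$ changes by at most $B\bar\Delta_{il}$.

The class is drawn exactly $l$ times with probability at most $\binom rl s^l$. Given this, some index changes with probability at most $l\,s^{-2}\sum_{i\in A}y_i(s-x_i)$. Therefore
$$F_r(x)-F_r(y)\le B\sum_{l=2}^r l\binom rl\sum_i\bar\Delta_{il}\,s_i^{\,l-2}\,y_i(s_i-x_i).\tag{12}$$

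We have $s_i^{\,l-2}\le y_i^{\,l-2}+r(s_i-y_i)$ and $0\le s_i-x_i\le1$. Using (10) with the lower bound of Lemma 9, and then the upper bound of Lemma 9, we obtain
$$\begin{aligned}\bar\Delta_{il}\,s_i^{\,l-2}\,y_i(s_i-x_i)&\le2g_i(s_i-x_i)+y_i\Delta/K+r\bar\Delta_{i,m+1}\,y_i(s_i-y_i)\\&\le2g_i(y_i-x_i)+y_i\Delta/K+3r^2B\,\bar\Delta_{i,m+1}\,y_i(s_i-y_i).\end{aligned}$$
The last expression does not depend on $l$, and it is nonnegative because it bounds a nonnegative quantity. Substituting it into (12), and using $\sum_l l\binom rl\le\kappa$ and (11), proves the lemma. ∎

**Theorem 11.** *Suppose that the demands are independent, and either all nonnegative or all normal. Let $\chi\ge1$ satisfy $\theta_i^{(m+1)}-1\le\chi\,\theta_i^2$ for all $i$, and put $L=2+\log_2\min\{k,\chi\}$. Then*
$$\mathrm{PoA}_k\le1+2^{m+4}(m+1)^3B^2(B-1)\,\frac{L^{m-1}}k.$$

*Proof.* If $k<2L^{m-1}$, the bound follows from Proposition 4. Otherwise, let $K$ be the largest power of two with $2KL^{m-1}\le k$, so that $1/K<4L^{m-1}/k$.

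We first count the types. If $\bar\Delta_{i,m+1}=\Delta/K$, then all entries of the type of $i$ equal $\Delta/K$. If not, then for every $l$,
$$\bar\Delta_{il}\le\bar\Delta_{i,m+1}\le2\Delta_{i,m+1}\le2\chi\Delta_{i2}\le2\chi\bar\Delta_{il}.$$
So once the last entry of a type is given, each other entry has at most $1+\log_2\min\{K,2\chi\}\le L$ possible values.

Reserve $k_i=K\bar\Delta_{i,m+1}/\Delta$ tariffs for the type of $i$. This uses at most $(1+2+4+\dots+K)L^{m-1}\le k$ tariffs in all. Assign each commodity independently and uniformly to one of the tariffs of its type. Any other commodity then shares the class of $i$ with probability at most $1/k_i$. So the sum on the right side of Lemma 10 has expectation at most
$$\sum_i\frac{\bar\Delta_{i,m+1}}{k_i}\cdot\frac{y_i}{v}=\frac\Delta K.$$

Now let $y$ be a system optimum and let $x\preceq_\pi y$. Apply Lemma 10 to every term of (1); links with $y_e=0$ have $x_e=0$ and contribute nothing. The gradient terms add up to $2\kappa B\,\nabla T(y)\cdot(x-y)$. This is nonnegative, since $y$ minimizes $T$ over a convex set, so it may be dropped.

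The resulting bound on $T(x)-T^*$ does not depend on $x$. Taking expectations over $\pi$ and using (4), we get
$$\mathbb E_\pi\Big[\max_{x\preceq_\pi y}T(x)\Big]-T^*\le\kappa B\big(1+3(m+1)^2B\big)\frac\Delta K\,T^*\le16\kappa(m+1)^2B^2\Delta\,\frac{L^{m-1}}k\,T^*.$$
Some assignment does at least as well as this average, and Lemma 1 completes the proof. ∎

**Remark.** Fix $m$ and an upper bound on $B$. The excess $\mathrm{PoA}_k-1$ is then always $O((\log k)^{m-1}/k)$. It is $O(1/k)$ in each of the following cases.

- The costs are affine. As before, any distributions with finite variance are then allowed.
- The parameter $\underline\theta$ is bounded away from zero, since we may take $\chi=(B-1)/\underline\theta^2$.
- The demands are all normal, all log-normal or all gamma. For these families $(\theta_i^{(m+1)}-1)/\theta_i^2$ is a polynomial in $\theta_i^2\le B-1$, so $\chi$ is bounded.

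By (9), the order $1/k$ cannot be improved, even for networks with $n=2$.

### 3.3. Correlated demands

Finally we drop independence. Let $X$, $Z_t$ and $\bar Z_Q$ be as in Section 3.1, so that $B=\mathbb E[X^{m+1}]$.

**Example 3.** Index $N=Q^H$ commodities and $N$ parallel links by the words in $[Q]^H$. The links have cost $u^m$ and lead from a hub to a common destination. Each commodity has mean demand one and its own origin, which is joined to the hub at zero cost. Let $U$ be uniform on $[H]$ and independent of the $Z_t$, and set
$$X_i=Z_{i_U},$$
where $i_U$ is the letter of the word $i$ in position $U$. Every $X_i$ is distributed as $X$, and all covariances are nonnegative. Spreading each commodity evenly puts the load $\bar Z_Q$ on every link, so
$$T^*\le N\,\mathbb E[\bar Z_Q^{\,m+1}].\tag{13}$$

Let $\rho$ be the Hamming distance between words divided by $H$. Commodities with nearby words have strongly correlated demands, so mixing them is of little use. We show that a few tariffs cannot force a link to be shared by distant words.

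For distributions $\mu,\mu'$ on $[Q]^H$, let $\mathcal W(\mu,\mu')$ be the least expected $\rho$-distance over all their couplings. This is a metric. Write $\operatorname{Ent}$ for entropy with natural logarithms. We use the following case of Marton's transportation inequality.

**Lemma 12 (Marton, 1986, 1996).** *If $\mu_0$ is the uniform distribution on $[Q]^H$, then every distribution $\mu$ on $[Q]^H$ satisfies*
$$\mathcal W(\mu,\mu_0)\le\sqrt{\frac{\ln N-\operatorname{Ent}(\mu)}{2H}}.$$

**Theorem 13.** *The network game of Example 3 satisfies*
$$\mathrm{PoA}_k\ge\frac B{\mathbb E[\bar Z_Q^{\,m+1}]}\left(1-\sqrt{\frac{2\ln(kB)}H}\right)_+^{m+1}.\tag{14}$$
*Consequently, over network games whose normalized demands have the nonnegative marginal distribution $X$ and any joint distribution, the supremum of $\mathrm{PoA}_k$ equals $B$ for every $k$. Moreover, for each $\varepsilon>0$ there is a $\beta>0$ such that arbitrarily large games of this kind have $\mathrm{PoA}_k\ge B-\varepsilon$ for all $k\le|I|^\beta$.*

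*Proof.* Fix an assignment $\pi$, put $w_e^i=\rho(i,e)$ on the parallel links, and let $x$ be $w$-minimal. Let $(\mathsf i,\mathsf e)$ be a random pair with probabilities $x_e^i/N$, and put $\delta=\mathbb E[\rho(\mathsf i,\mathsf e)]$.

Let $A_{eh}$ be the sum of $x_e^i$ over the words $i$ with $i_h=e_h$. Then $V_e\ge A_{eU}Z_{e_U}$, and the average of $A_{eh}$ over all $e$ and $h$ is $1-\delta$. By Jensen's inequality,
$$T(x)\ge\frac BH\sum_{e,h}A_{eh}^{m+1}\ge BN(1-\delta)^{m+1}.\tag{15}$$

It remains to bound $\delta$. We may assume that $T(x)\le BN$, since otherwise $T(x)$ is already large enough for (14). Let $\mathsf a=\pi(\mathsf i)$, and let $\mu_a$ and $\mu'_a$ be the distributions of $\mathsf i$ and $\mathsf e$ given $\mathsf a=a$. Any other coupling of $\mu_a$ and $\mu'_a$ gives a flow with the same class loads. So $w$-minimality yields
$$\delta=\mathbb E[\mathcal W(\mu_{\mathsf a},\mu'_{\mathsf a})]\le\mathbb E[\mathcal W(\mu_{\mathsf a},\mu_0)]+\mathbb E[\mathcal W(\mu'_{\mathsf a},\mu_0)].\tag{16}$$

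The word $\mathsf i$ is uniform, so $\operatorname{Ent}(\mathsf i)=\ln N$. The word $\mathsf e$ has probabilities $v_e/N$, so
$$\ln N-\operatorname{Ent}(\mathsf e)=\mathbb E[\ln v_{\mathsf e}]\le\frac1m\ln\Big(\frac1N\sum_e v_e^{m+1}\Big)\le\frac1m\ln\frac{T(x)}N\le\ln B.$$
Conditioning on $\mathsf a$ lowers entropy by at most $\ln k$. Hence both $\operatorname{Ent}(\mathsf i\mid\mathsf a)$ and $\operatorname{Ent}(\mathsf e\mid\mathsf a)$ are at least $\ln N-\ln(kB)$.

By Lemma 12 and the concavity of the square root, each term on the right of (16) is at most $\sqrt{\ln(kB)/(2H)}$. Combining this with (15), (13) and Lemma 2 proves (14).

By the law of large numbers in $L^{m+1}$, we have $\mathbb E[\bar Z_Q^{\,m+1}]\to1$ as $Q\to\infty$. If $k\le N^\beta$, then $\ln(kB)/H\le\beta\ln Q+(\ln B)/H$. Choosing $Q$ large, then $\beta$ small, and then $H$ large makes the right side of (14) at least $B-\varepsilon$. Proposition 4 gives the matching upper bound. ∎

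## 4. Discussion

For affine costs and a common coefficient of variation, the untolled bound of Wang et al. (2013, Theorem 7) can be written as
$$\frac{4(1+\theta^2)(n+\theta^2)}{3n+4\theta^2}=\frac{1+\theta^2}\alpha\cdot\frac{4\alpha^2}{4\alpha-1},\qquad\alpha=1+\frac{\theta^2}n.$$
In their proof, the first factor arises from the gap between an upper and a lower estimate of the link variances. It equals (9) with $k=1$. That factor is therefore exactly the worst-case loss that remains under the best anonymous tolls, and $k$ tariffs divide its excess over one by exactly $k$.

The remaining loss grows quickly with the degree. Table 1 evaluates (7) and (8) for independent gamma demands with $\theta=0.25$.

| Degree | $k=1$, $n\to\infty$ | $k$ tariffs, $n=2$ |
|---|---|---|
| $m=1$ | $1.063$ | $1+0.030/k$ |
| $m=2$ | $1.195$ | $1+0.091/k$ |
| $m=3$ | $1.419$ | $1+0.184/k$ |
| $m=4$ | $1.774$ | $1+0.316/k$ |

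*Table 1: Worst-case PoA of network games under the best tolls (rounded).*

Our lower bounds concern the worst equilibrium, and the examples contain ties between links. The proof of Lemma 2 shows that the loss survives when the ties are broken. If commodities have the arbitrarily small private preferences $\eta w_e^i$, then every equilibrium of every scheme obeys the same bounds.

The exchange argument of Lemma 6 has a counterpart in Lazar and Pedarsani (2021). On their parallel networks some optimum has sparse support, and tolls are differentiated in order to separate vehicle types. Here sparse support is the source of the loss, and tolls are differentiated in order to mix commodities. This explains why, for independent demands, the classes can be drawn at random without looking at the network.

## 5. Conclusions

We have studied how the number of tariffs limits the efficiency of congestion pricing with stochastic demands and polynomial costs. For independent demands, all nonnegative or all normal, with bounded normalized moments, the worst-case excess cost has order $1/k$ up to a factor $(\log k)^{m-1}$. For a common nonnegative distribution, Theorem 8 gives its exact value over all congestion games. For correlated nonnegative demands, no fixed number of tariffs improves on anonymous tolls in the worst case.

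Three questions remain open. First, we do not know whether networks always approach the value $\Lambda$ when $k\ge2$, $n\ge3$ and $m\ge3$. Second, we do not know whether the logarithmic factor in Theorem 11 is necessary. Third, it would be useful to identify the forms of weak dependence under which a bounded number of tariffs still suffices.
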